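# Exact recovery of the regimes of high-dimensional Markov regime-switching vector auto-regressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian Markov regime-switching vector autoregressive (MSVAR) models whose dimension $d$ may be exponentially large in the sample size $n$. We show that the number of regimes and the regime at every date can be recovered exactly, in polynomial time, with no sparsity assumption and no starting value. Within a class of stable models, it suffices that $n\gtrsim\log d$ and that the Frobenius distance $\Delta$ between regimes satisfies $\Delta^2\gtrsim\log n+d\sqrt{\log n/n}$. Both conditions are necessary up to constants. The result depends on the memory of the latent chain: for every $\epsilon>0$, there are well-separated models with three independently drawn regimes for which $d^{1-\epsilon}$ observations do not suffice. For sparse models, we obtain a computable penalized estimator that coincides, with high probability, with the one based on observed regimes.

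*Keywords:* exact recovery, minimax lower bounds, semidefinite programming, multivariate time series.

## 1 Introduction

Markov regime-switching vector auto-regressive (MSVAR) models describe a time series $Y_t\in\mathbb R^d$ whose dynamics are selected by a latent Markov chain $S_t\in\{1,\dots,M\}$ (Hamilton, 1989; Krolzig, 1997). In many applications the chain is the main object of interest. For example, Chavez-Martinez et al. (2023) date Canadian recessions by fitting a sparse MSVAR to 10 of the 386 variables in a macroeconomic panel.

The usual approach estimates the parameters first and then filters the regimes. The number of parameters is of order $d^2$, so sparsity is assumed and the likelihood is penalized. This objective is not concave, and the available guarantees are local. Chavez-Martinez et al. (2023) study a consistent and sparse local maximizer for fixed $d$, and leave growing $d$ and consistent selection of $M$ open. Maung (2021) allows $d$ to grow, assuming that an initial estimate lies in a region where the log-likelihood is concave. Li et al. (2022) analyze a regularized EM algorithm started near the truth. The last two works take $M$ as known.

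More is known about recovering labels in models without auto-regression. Giraud and Verzelen (2019) and Ndaoud (2022) determine the signal-to-noise ratio for Gaussian location mixtures. Kaddouri and Ndaoud (2026) obtain sharp thresholds for slowly mixing Gaussian hidden Markov models. Kernel methods can detect differences in covariance (Couillet and Benaych-Georges, 2016; Cohen-Steiner and de Vitis, 2019). For time series, Urga and Wang (2022) identify regimes from switching factor loadings, and Chen and Poor (2022) cluster trajectories that each follow a single linear system. An MSVAR has a further difficulty. The distribution of an observation depends on the entire history of the chain, so the dates of one regime need not form a cluster.

In this work, we recover the regimes before estimating any parameter. Let $\Delta$ be the smallest Frobenius distance between the parameters of two regimes. We prove that

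$$n\gtrsim\log d\qquad\text{and}\qquad\Delta^2\gtrsim\log n+d\sqrt{\frac{\log n}{n}}\tag{1}$$

are necessary and sufficient for exact recovery in the minimax sense, and we attain them in polynomial time. If a switch changes a fixed proportion of the equations by a fixed amount, then $\Delta^2\asymp d$ and order $\log d$ observations suffice. Estimating dense AR matrices takes at least order $d$ observations. We also prove that this advantage can disappear when the regimes are drawn independently.

Section 2 presents the model and Section 3 the method. Section 4 treats sparse estimation and prediction, and Section 5 the lower bounds. Formal statements and proofs are in the Supplement.

## 2 High-dimensional Markov regime-switching vector auto-regressives

Let $(S_t)_{t\in\mathbb Z}$ be a stationary Markov chain with transition matrix $P=(\alpha_{ij})$. We observe $Y_{1-p},\dots,Y_n$, where

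$$Y_t=\Lambda f_t+X_t,\qquad X_t=\sum_{l=1}^pA_l^{(S_t)}X_{t-l}+(\Sigma^{(S_t)})^{1/2}\varepsilon_t.\tag{2}$$

The $\varepsilon_t$ are independent $N(0,I_d)$ vectors, independent of $(S,f)$, and $X$ is the stationary solution.

The term $\Lambda f_t$, with $f_t\in\mathbb R^r$, is an unobserved nuisance of arbitrary magnitude. The case $r=0$ is the MSVAR without intercepts. Taking $f_t$ to be the indicator vector of $S_t$ gives switching means in the form of Hamilton (1989). Common factors may also be included. Upper bounds can be used for $p$ and $r$.

**Separation:** For $M\ge2$, let

$$\Delta_{ij}^2=\sum_{l=1}^p\|A_l^{(i)}-A_l^{(j)}\|_F^2+\|\Sigma^{(i)}-\Sigma^{(j)}\|_F^2,\qquad\Delta=\min_{i\ne j}\Delta_{ij},\qquad R=\min\Big\{\Delta^2,\frac{n\Delta^4}{d^2}\Big\}.$$

The second condition in (1) says that $R\gtrsim\log n$. The quantity $R$ has the form of the signal-to-noise ratio of Giraud and Verzelen (2019) in dimension $d^2$. For $M=1$, we set $\Delta=0$ and $R=n$.

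An estimator achieves *exact recovery* if it returns the partition of $\{1,\dots,n\}$ induced by $S_{1:n}$.

**Histories:** Let $z_t$ stack $Y_t,\dots,Y_{t-p}$. Define $x_t$ and $F_t$ in the same way from $X$ and $f$, and put $W_t=\operatorname{Cov}(x_t\mid S)$. We call $S_{t-k:t}$ the *$k$-history* of $t$. Two dates in the same regime but with different histories can have $\|W_t-W_u\|_F$ of order $\Delta$, just like two dates in different regimes.

## 3 Regime recovery

We first divide the dates into cells, each contained in one regime. We then merge cells that predict the same future.

Let $h=\lfloor n/9\rfloor$, $q=(p+1)r$ and $H=I_h-\mathbf 1\mathbf 1^\top/h$. Let $\odot$ denote the element-wise product. We use the blocks

$$\mathcal I=\{1,\dots,h\},\qquad\mathcal J=\{2h+1,\dots,3h\},\qquad\mathcal T=\{4h+1,\dots,n\},$$

and write $Z_{\mathcal I}$ for the matrix with rows $z_t^\top$, $t\in\mathcal I$. Let $\mathcal G$ be the set of $h\times h$ matrices $(\langle u_i,v_j\rangle)$ formed from vectors of norm at most one. These are the off-diagonal blocks of positive semidefinite matrices with diagonal entries at most one, so $\mathcal G$ is convex.

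**Algorithm 1** Exact recovery of the regimes

*Input:* the data, constants $\gamma_1,\gamma_2,\gamma_3>0$, and a lag $L$.

1. **Kernel.** Let $\Pi$ project on the $2q$ leading right singular vectors of $Z_{\mathcal I}Z_{\mathcal J}^\top$. Set $\widetilde Z=(I-\Pi)Z_{\mathcal J}$, $\widetilde G=Z_{\mathcal I}\widetilde Z^\top$ and $K=H(\widetilde G\odot\widetilde G)H$.
2. **Denoising.** Set $\vartheta=h^{-2}\max_{Q\in\mathcal G}\langle K,Q\rangle$. If $\vartheta\le\log n+d\sqrt{\log n/n}$, return a single regime. Otherwise let $\widehat Q$ be the Frobenius projection of $\gamma_1K/\vartheta$ on $\mathcal G$.
3. **Cells.** For $t\in\mathcal T$, set $\psi_t=h^{-1}\widehat QH(\widetilde Zz_t\odot\widetilde Zz_t)$. Join $t$ and $u$ if $\|\psi_t-\psi_u\|_\infty\le\gamma_2\vartheta$. The connected components are the cells.
4. **Merging.** For each cell, compute the empirical distribution of the cell containing $t+L$, over its dates $t$ with $t+L\in\mathcal T$. Merge cells whose distributions are within $\gamma_3$ in $\ell_1$ distance.
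5. **Second pass.** Repeat Steps 1–4 with the blocks replaced by their images under $t\mapsto n+1-t$. Merge classes of the two passes that share a date. Return the classes and their number $\widehat M$.

The algorithm uses only inner products of observations. Its cost is $O(n^2d)$ plus a polynomial in $n$. The analysis of Step 2 uses Grothendieck's inequality in the manner of Guédon and Vershynin (2016). Grouping histories by their predictions, as in Step 4, goes back to Crutchfield and Young (1989).

Theorem 1 (Supplement, Section A2) states that, under (1), Algorithm 1 achieves exact recovery and $\widehat M=M$ with high probability. It assumes uniformly stable dynamics, well-conditioned noise, comparable distances $\Delta_{ij}$, and a memory condition that holds for every fixed invertible $P$.

## 4 Sparse estimation and prediction

Once the regimes are known, penalized estimation is a convex problem. Suppose that $r=0$ and that each equation has at most $s$ nonzero AR coefficients. Corollary 1 (Section A2) shows that the LASSO, applied within the recovered regimes, estimates every equation at rate $\sqrt{s\log(dn)/n}$. Thresholding then recovers the supports of the AR and covariance matrices, provided that their nonzero entries exceed the estimation error. Neither a starting value nor $M$ is required.

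With or without sparsity, the transition counts of the recovered path equal those of the latent path with high probability. Hence $P$, and the regime forecasts $\mathbb P(S_{n+k}=j\mid S_n)$ for fixed $k$, are estimated at rate $n^{-1/2}$. The limit distributions are those for an observed chain.

## 5 Limits of recovery

Theorem 2 (Section A3) shows that each condition in (1) is necessary, already for two regimes and known $P$.

Theorem 3 shows that the memory condition cannot be dropped. For every $\epsilon>0$, we construct a class of models with $\Delta^2\asymp d$ and three independently drawn regimes in which the path cannot be recovered from $d^{1-\epsilon}$ observations. If the same matrices are driven by a fixed positive invertible $P$, Theorem 1 recovers the path from order $\log d$ observations.

Theorem 4 asks whether sparsity helps an efficient method. Even with at most one nonzero coefficient per equation, low-degree polynomials cannot detect switching when $\Delta^2$ is slightly below $d/\sqrt n$. Such bounds are standard evidence of computational hardness (Kunisky et al., 2019), although they do not prove it.

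## 6 Conclusion

We determine, up to constants, when the regimes of a stable high-dimensional MSVAR can be recovered exactly. For chains with memory, this can take exponentially fewer observations than estimating the model.

Our constants are not optimized, the tuning parameters depend on the bound $\kappa$ in the assumptions, and we have not studied numerical performance. Switching means are covered as a nuisance, whereas switching intercepts inside the recursion are not. Explosive regimes and distances $\Delta_{ij}$ of different orders also require further work.

---

# Supplement

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $\|B\|_\square=\max_{a,b\in[-1,1]^h}a^\top Bb$.

## A1 Assumptions and known results

Fix $\kappa\ge2$ and let $\rho=1-1/\kappa$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Let $\mathcal A_m$ be the companion matrix of size $(p+1)d$ with first block row $[A_1^{(m)},\dots,A_p^{(m)},0]$.

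**Assumption 1.** We have $M,p,r\le\kappa$ and $\Delta_{ij}\le\kappa\Delta$. The eigenvalues of each $\Sigma^{(m)}$ lie in $[1/\kappa,\kappa]$. All products satisfy $\|\mathcal A_{m_1}\cdots\mathcal A_{m_k}\|\le\kappa\rho^k$.

**Assumption 2.** The chain is irreducible, and every nonzero $\alpha_{ij}$ is at least $1/\kappa$.

**Assumption 3.** For every $k\ge1$, any two rows of $P^k$ are at $\ell_1$ distance at least $\kappa^{-k}$.

Assumption 1 implies $\Delta_{ij}^2\le Cd$. For a suitable $\kappa$, its bound on products holds if $\max_m\sum_l\|A_l^{(m)}\|$ stays below a constant less than one. Its bound on $\Delta_{ij}$ holds if $M=2$ or $\Delta^2\asymp d$. Assumption 3 is the memory condition. It holds if $P$ is invertible and the rows of $P^{-1}$ have $\ell_1$ norm at most $\kappa$.

The nuisance must not be concentrated on a few dates. Let $\delta_n$ be the probability that, in either pass, the following fails:

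$$F_tF_t^\top\preceq\frac{\kappa\log n}{n}\sum_{u\in\mathcal I}F_uF_u^\top\qquad\text{for all }1\le t\le n.\tag{3}$$

If $r=0$, then $\delta_n=0$. For switching means, $F_t$ is a function of the $p$-history. Each possible $p$-history occurs at least $cn$ times in $\mathcal I$ with probability $1-Ce^{-cn}$, by part (v) below, so $\delta_n\le Ce^{-cn}$.

**Proposition A.1.** Parts (i)–(iv) can be found in Boucheron et al. (2013) and Vershynin (2018), part (ii) by the usual net argument.

(i) If $\xi$ is centered Gaussian with covariance $\preceq I$, then $|\xi^\top B\xi-\mathbb E\xi^\top B\xi|\le C(\sqrt x\|B\|_F+x\|B\|)$ with probability at least $1-2e^{-x}$.

(ii) A centered Gaussian $a\times b$ matrix whose entries have joint covariance $\preceq I$ has norm at most $C\sqrt{a+b+x}$ with probability at least $1-e^{-x}$.

(iii) A standard Gaussian vector lies within $\sqrt{2x}$ of a given set of probability at least $1/2$, with probability at least $1-e^{-x}$.

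(iv) (Grothendieck) $\max_{Q\in\mathcal G}|\langle B,Q\rangle|\le2\|B\|_\square$.

(v) (Moulos, 2020) Consider a stationary irreducible finite chain with expected hitting times at most $\tau$. The average of a $[0,1]$-valued function over $k$ steps is within $\eta$ of its mean with probability at least $1-2e^{-c\eta^2k/\tau^2}$.

(vi) (Bubeck et al., 2016) If $n^3/d\to0$, the Gram matrix of $n$ independent $N(0,I_d)$ vectors is within $o(1)$ in total variation of $dI+\sqrt d\,\Xi$. Here $\Xi$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

(vii) (Janson, 1997, Chapter 4) Write $\phi_j$ for the Hermite component of degree $j$ of a square-integrable function $\phi$. If $\xi,\xi'$ are jointly Gaussian standard vectors whose cross-covariance has norm $\zeta$, then $|\mathbb E\phi(\xi)\phi(\xi')|\le\sum_j\zeta^j\|\phi_j\|^2$.

We also use the following identity. Let $\ell_E$ be the density of $N(0,I+E)$ with respect to $N(0,I)$. If $\|E\|,\|E'\|<1$ and $0\le\zeta\le1$, then

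$$\sum_j\zeta^j\langle\ell_{E,j},\ell_{E',j}\rangle=\det(I-\zeta^2EE')^{-1/2}.\tag{4}$$

For $\zeta=1$ this is a Gaussian integral. The general case follows because the Ornstein–Uhlenbeck operator with parameter $\zeta$ maps $\ell_E$ to $\ell_{\zeta^2E}$.

## A2 Theoretical results: recovery and estimation

**Theorem 1.** *There are positive constants $C_0,c_0,\gamma_1,\gamma_2,\gamma_3,L$, depending only on $\kappa$, with the following property. Suppose that Assumptions 1–3 hold, $n\ge C_0\log(2d)$ and $R\ge C_0\log n$. Then Algorithm 1 achieves exact recovery and returns $\widehat M=M$ with probability at least $1-e^{-c_0R}-\delta_n$.*

*Proof.* We analyze the first pass, since the second is identical. We start with the geometry of the matrices $W_t$.

**Lemma A.2.** Given $S$, the following hold.

(a) The joint covariance matrix of any finite collection of the $X_t$ has eigenvalues in $[c,C]$.

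(b) We have $\|W_t-W_u\|_F\le C\Delta$. If $t$ and $u$ have the same $k$-history, then $\|W_t-W_u\|_F\le C\rho^k\Delta$.

(c) If $S_t\ne S_u$, then $\|W_t-W_u\|_F\ge c\Delta$.

*Proof.* The operator that maps the innovations to $X$ is block lower triangular, with blocks of norm at most $\kappa\rho^k$ at lag $k$. Its inverse is banded, with blocks $I$ and $-A_l^{(S_t)}$. Both have norm at most $C$ on $\ell^2$, which gives (a).

Next, $W_t=\mathcal A_{S_t}W_{t-1}\mathcal A_{S_t}^\top+\operatorname{diag}(\Sigma^{(S_t)},0)$. Therefore

$$W_t-W_u=\mathcal A_{S_t}(W_{t-1}-W_{u-1})\mathcal A_{S_t}^\top+D_{tu},$$

where $\|D_{tu}\|_F\le C\Delta$ by (a), and $D_{tu}=0$ if $S_t=S_u$. Iterating gives (b).

For (c), let $S_t=i$, $S_u=j$ and $A^{(i)}=[A_1^{(i)},\dots,A_p^{(i)}]$. The innovation is orthogonal to the past, so $[I,-A^{(i)}]W_t=[\Sigma^{(i)},0]$. Hence

$$[I,-A^{(i)}](W_t-W_u)=[\Sigma^{(i)}-\Sigma^{(j)},0]+[0,A^{(i)}-A^{(j)}]W_u.$$

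The last $pd$ columns and (a) give $\|A^{(i)}-A^{(j)}\|_F\le C\|W_t-W_u\|_F$. The first $d$ columns then give the same bound for $\Sigma^{(i)}-\Sigma^{(j)}$. ∎

We now condition on $(S,f)$ satisfying (3). The pass uses $X$ on three intervals separated by at least $h-p$ dates, and $\|\operatorname{Cov}(X_t,X_u)\|\le C\rho^{|t-u|}$. The cross-covariances between these intervals thus have Frobenius norm at most $Cn\sqrt d\,\rho^{h}$. By Lemma A.2(a) and Pinsker's inequality, setting them to zero changes the law by at most $Cn\sqrt d\,\rho^{h}\le e^{-cn}$ in total variation, for $C_0$ large. We may therefore treat the three blocks as independent.

For $t$ in $\mathcal I$ or $\mathcal J$, let $\widetilde W_t$ be $W_t$ minus its average over that block. Put $K^\star=(\langle\widetilde W_i,\widetilde W_j\rangle)_{i\in\mathcal I,j\in\mathcal J}$ and $\nu=1+\Delta+d/\sqrt n$.

**Lemma A.3.** With probability at least $1-Ce^{-cn}$,

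$$\|K-K^\star\|_\square\le Cn^2\nu.\tag{5}$$

Let $x\ge\log n$. Outside a further event of probability at most $Cn^2e^{-x}$, if Step 3 is reached, then for all $t,u\in\mathcal T$,

$$\|\psi_t-\psi_u-h^{-1}\widehat Qg_{tu}\|_\infty\le C\{\sqrt x\,\nu+x(1+d/n)\},\qquad g_{tu}:=(\langle W_t-W_u,\widetilde W_j\rangle)_{j\in\mathcal J}.\tag{6}$$

*Proof.* Until the last step, every bound holds with probability at least $1-Ce^{-cn}$.

*Quadratic noise.* Let $X_{\mathcal I},X_{\mathcal J}$ have rows $x_t^\top$, and let $\omega=\sqrt{n+d}$. Proposition A.1(ii) gives $\|X_{\mathcal J}\|\le C\omega$. For $a$ in the polytope $\mathcal P=H[-1,1]^h$, define

$$N_{\mathcal I}(a)=\sum_{t\in\mathcal I}a_t(x_tx_t^\top-W_t),\qquad W_{\mathcal I}(a)=\sum_{t\in\mathcal I}a_tW_t,$$

and likewise for $\mathcal J$. The entries of $a$ lie in $[-2,2]$ and sum to zero, so $\|W_{\mathcal I}(a)\|_F\le Cn\Delta$. For fixed $a$ and $B$, Proposition A.1(i), applied to $\operatorname{diag}(a)\otimes B$, gives

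$$|\langle N_{\mathcal I}(a),B\rangle|\le Cn\|B\|_F\quad\text{with probability at least }1-2e^{-n}.\tag{7}$$

The same bounds hold for $\mathcal J$. There are at most $4^h\le e^{n/2}$ pairs of vertices of $\mathcal P$, so union bounds over them are permitted.

We claim that

$$\max_{b\in\mathcal P}\|N_{\mathcal J}(b)\|_F\le C(d\sqrt n+n).\tag{8}$$

Fix a vertex $b$. Each entry of $N_{\mathcal J}(b)$ has variance at most $Cn$. Hence the event $\{\|N_{\mathcal J}(b)\|_F\le Cd\sqrt n,\ \|X_{\mathcal J}\|\le C\omega\}$ has probability at least $1/2$. By Proposition A.1(iii), with probability $1-e^{-n}$ some realization $X'$ in this event satisfies $\|X_{\mathcal J}-X'\|_F\le C\sqrt n$. Replacing $X'$ by $X_{\mathcal J}$ changes $N_{\mathcal J}(b)$ in Frobenius norm by at most

$$2(\|X_{\mathcal J}\|+\|X'\|)\|X_{\mathcal J}-X'\|_F\le C\omega\sqrt n.$$

A union bound and convexity give (8).

Let $G_0=X_{\mathcal I}X_{\mathcal J}^\top$. For vertices $a,b$ of $\mathcal P$,

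$$a^\top(G_0\odot G_0-K^\star)b=\langle N_{\mathcal I}(a),N_{\mathcal J}(b)+W_{\mathcal J}(b)\rangle+\langle W_{\mathcal I}(a),N_{\mathcal J}(b)\rangle.$$

Apply (7) to both terms, conditioning on $X_{\mathcal J}$ in the first, and use (8). Since $HK^\star H=K^\star$,

$$\|H(G_0\odot G_0)H-K^\star\|_\square\le Cn^2\nu.\tag{9}$$

*Removal of the nuisance.* Write $z_t=x_t+\mu_t$ and $Z_{\mathcal I}=X_{\mathcal I}+\Phi_{\mathcal I}$, and likewise for $\mathcal J$. All $\mu_t$ lie in a fixed subspace $\mathcal V$ of dimension at most $q$. Let $\mathcal U$ be the span of $\mathcal V$ and the rows of $X_{\mathcal J}$. Let $\Pi_0$ project on the column space of $\Phi_{\mathcal I}$. Then

$$\|X_{\mathcal I}v\|\le C\sqrt n\|v\|\quad(v\in\mathcal U),\qquad\|(I-\Pi_0)X_{\mathcal I}v\|\ge c\sqrt n\|v\|\quad(v\in\mathcal V).\tag{10}$$

The first bound follows from Proposition A.1(ii), as $\mathcal U$ is independent of $X_{\mathcal I}$ and has dimension at most $h+q$. For the second, the quadratic form $\|(I-\Pi_0)X_{\mathcal I}v\|^2$ on $\mathcal V$ has mean at least $(ch-Cq)\|v\|^2$. By Proposition A.1(i), its at most $q^2$ coefficients are within a small multiple of $n$ of their means.

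The matrix $Z_{\mathcal I}Z_{\mathcal J}^\top-G_0$ has rank at most $2q$. Weyl's inequality and (10) give $\|\widetilde G\|\le\|G_0\|\le C\sqrt n\,\omega$. Also, $\widetilde G-G_0$ has rank at most $4q$. For $a,b\in\mathcal P$, it follows that

$$|a^\top(\widetilde G\odot\widetilde G-G_0\odot G_0)b|=|\langle\operatorname{diag}(a)(\widetilde G-G_0)\operatorname{diag}(b),\widetilde G+G_0\rangle|\le Cn\omega^2.$$

Together with (9), this proves (5).

Next,

$$(I-\Pi_0)\widetilde G=(I-\Pi_0)G_0(I-\Pi)+(I-\Pi_0)X_{\mathcal I}\Phi_{\mathcal J}^\top(I-\Pi).$$

The second bound in (10) gives $\|(I-\Pi)\Phi_{\mathcal J}\|\le C\omega$, and so $\|\widetilde Z\|\le C\omega$. The first bound then gives $\|\Phi_{\mathcal I}\widetilde Z^\top\|\le\|\widetilde G\|+\|X_{\mathcal I}\widetilde Z^\top\|\le C\sqrt n\,\omega$. Using (3), we conclude that

$$\|\widetilde Z\|\le C\omega,\qquad\operatorname{rank}(\widetilde Z-X_{\mathcal J})\le3q,\qquad\max_t\|\widetilde Z\mu_t\|\le C\omega\sqrt{\log n}.\tag{11}$$

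*Scores.* Let $b_i\in\mathcal P$ be the $i$-th row of $\widehat QH$. Define

$$B_i=h^{-1}\widetilde Z^\top\operatorname{diag}(b_i)\widetilde Z,\qquad B_i^0=h^{-1}X_{\mathcal J}^\top\operatorname{diag}(b_i)X_{\mathcal J}.$$

Then $\psi_{t,i}=z_t^\top B_iz_t$. By (8), $\|B_i^0\|_F\le C\nu$. Both matrices have operator norm at most $C\omega^2/n$, and their difference has rank at most $6q$. Moreover,

$$\langle W_t-W_u,B_i^0\rangle=h^{-1}(\widehat Qg_{tu})_i+h^{-1}\langle W_t-W_u,N_{\mathcal J}(b_i)\rangle.$$

The last term is at most $C\Delta$ in absolute value, by (7) and a union bound over vertices and pairs $(t,u)$.

For $t\in\mathcal T$, the vector $x_t$ is independent of $(B_i,B_i^0)$. Proposition A.1(i), the Gaussian tail bound and (11) show that, with probability at least $1-Ce^{-x}$,

$$|x_t^\top B_i^0x_t-\langle W_t,B_i^0\rangle|\le C(\sqrt x\,\nu+x\omega^2/n),$$

$$|x_t^\top(B_i-B_i^0)x_t|+2|\mu_t^\top B_ix_t|+|\mu_t^\top B_i\mu_t|\le Cx\omega^2/n.$$

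A union bound over $(t,i)$ proves (6). ∎

We return to the theorem. If $M=1$, then $K^\star=0$. By (5) and Proposition A.1(iv), $\vartheta\le C(1+d/\sqrt n)$, so Step 2 returns one regime when $C_0$ is large.

Let $M\ge2$. We will choose $L$ large, then $\eta>0$ small, and finally $C_0$ large. Except in failure probabilities, the constants $c,C$ below do not depend on $L$ or $\eta$.

The definition of $R$ and the bound $\Delta^2\le Cd$ give

$$\nu\le3\Delta^2/\sqrt R,\qquad R(1+d/n)\le C\Delta^2,\qquad R\le Cn.$$

Take $x=\eta^2R$. For $C_0$ large, the right side of (5) is at most $\eta n^2\Delta^2$, and that of (6) is at most $C\eta\Delta^2$.

By Assumption 2, every possible $k$-history has probability at least $2\pi_k$, where $\pi_k=\kappa^{-\kappa-k}/2$. Apply Proposition A.1(v) to the chain of $2L$-histories. With probability $1-Ce^{-cn}$, all $k$-histories with $k\le2L$ have frequencies within $\eta$ of their probabilities, in each block and in the overlap of the two passes. We work on this event. In particular, for $k\le L$, the sets $\mathcal I_k(t)\subset\mathcal I$ and $\mathcal J_k(t)\subset\mathcal J$ of dates sharing the $k$-history of $t$ each have at least $\pi_kh$ elements.

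*Analysis of Step 2.* Take $t,u\in\mathcal T$ with $S_t\ne S_u$, and let $v=W_t-W_u$. Let $a_k$ be the uniform distribution on $\mathcal I_k(t)$ minus that on $\mathcal I_k(u)$. Define $b_k$ in the same way on $\mathcal J$.

By Lemma A.2, there is $k_0$, depending only on $\kappa$, such that dates with equal $k_0$-histories have covariances within $\|v\|_F/8$ of each other. We take $L\ge k_0$. Then $a_{k_0}^\top K^\star b_{k_0}\ge\|v\|_F^2/4$, while $(\pi_{k_0}h)^2a_{k_0}b_{k_0}^\top\in\mathcal G$. The entries of $K^\star$ are at most $C\Delta^2$ in absolute value. With (5) and Proposition A.1(iv), these facts give

$$c\Delta^2\le\vartheta\le C\Delta^2.\tag{12}$$

Hence the algorithm does not stop at Step 2 when $C_0$ is large.

The entries of $g_{tu}$ on $\mathcal J_{k_0}(t)$ exceed those on $\mathcal J_{k_0}(u)$ by at least $3\|v\|_F^2/4$. Therefore

$$\|g_{tu}\|^2\ge ch\Delta^4.\tag{13}$$

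Since $\|\widetilde W_i\|_F\le C\Delta$, we can fix $\gamma_1$ so that $Q^\star=\gamma_1K^\star/\vartheta$ belongs to $\mathcal G$. The variational inequality for a projection and Proposition A.1(iv) give

$$\|\widehat Q-Q^\star\|_F^2\le\frac{\gamma_1}{\vartheta}\langle K-K^\star,\widehat Q-Q^\star\rangle\le C\eta n^2.\tag{14}$$

*Analysis of Step 3.* For the same $t,u$, the matrix $\sum_ia_{L,i}\widetilde W_i$ is within $C\rho^L\Delta$ of $v$. By (12) and (13),

$$h^{-1}a_L^\top Q^\star g_{tu}\ge(c_1-C\rho^L)\Delta^2,$$

where $c_1>0$ depends only on $\kappa$. We have $\|a_L\|_1=2$, $\|a_L\|^2\le2/(\pi_Lh)$ and $\|g_{tu}\|\le C\sqrt h\Delta^2$. Thus (6) and (14) give

$$2\|\psi_t-\psi_u\|_\infty\ge\big(c_1-C\rho^L-C\sqrt{\eta/\pi_L}\big)\Delta^2\qquad\text{whenever }S_t\ne S_u.$$

If instead $t$ and $u$ have the same $L$-history, then $\|g_{tu}\|_\infty\le C\rho^L\Delta^2$, and (6) gives

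$$\|\psi_t-\psi_u\|_\infty\le C(\rho^L+\eta)\Delta^2.$$

Using (12), fix $\gamma_2$ so that $c\Delta^2\le\gamma_2\vartheta\le c_1\Delta^2/4$. Choose $L$ large and then $\eta$ small. Dates with equal $L$-histories are then always joined, and dates in different regimes never are. Consequently, the cell of $t$ equals $\chi(S_{t-L:t})$ for some map $\chi$, and it determines $S_t$.

*Analysis of Step 4.* Fix any map $\chi$ on the possible $L$-histories whose value determines the last state. Let $\mathsf p_i$ be the law of $\chi(S_{0:L})$ given $S_0=i$. By the Markov property, $\mathsf p_i$ is also the law of $\chi(S_{0:L})$ given any value of $\chi(S_{-L:0})$ that belongs to regime $i$. Since $\chi(S_{0:L})$ determines $S_L$, Assumption 3 gives $\|\mathsf p_i-\mathsf p_j\|_1\ge\kappa^{-L}$ for $i\ne j$.

The empirical distributions in Step 4 are ratios of sums of frequencies of $2L$-histories. For $\eta$ small and $n$ large, they are within $\kappa^{-L}/5$ of the corresponding $\mathsf p_i$. This holds simultaneously for all maps $\chi$, so it does not matter that $\chi$ depends on the data. With $\gamma_3=\kappa^{-L}/2$, two cells are merged exactly when they belong to the same regime.

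The two passes cover all dates, and every regime occurs in their overlap. Step 5 therefore returns the true partition and $M$. The total failure probability is at most $\delta_n+Ce^{-cn}+Cn^2e^{-\eta^2R}\le\delta_n+e^{-c_0R}$, for $C_0$ large. ∎

The proof needs $\vartheta$ only up to a constant factor and $\widehat Q$ only up to Frobenius error one. Approximate solutions of the two convex programs therefore suffice.

For sparse models, let $r=0$ and let $\mathcal T_m$ be the $m$-th recovered class. Let $x_t^-$ stack $Y_{t-1},\dots,Y_{t-p}$. We estimate the $i$-th row of $A^{(m)}$ by minimizing

$$\frac1{2|\mathcal T_m|}\sum_{t\in\mathcal T_m}(Y_{t,i}-a^\top x_t^-)^2+\lambda\|a\|_1,$$

and we estimate $\Sigma^{(m)}$ by the second-moment matrix of the residuals.

**Corollary 1.** *In the setting of Theorem 1 with $r=0$, suppose that each row of each $A^{(m)}$ has at most $s\ge1$ nonzero entries. Let $n\ge C_1s\log(dn)$ and $\lambda=C_1\sqrt{\log(dn)/n}$, with $C_1=C_1(\kappa)$ large. With probability at least $1-e^{-c_0R}-1/n$, up to relabelling, every row is estimated with Euclidean error at most $C\sqrt s\lambda$, and every covariance entry with error at most $C(\lambda+s\lambda^2)$. Thresholding at these levels recovers the supports if all nonzero entries exceed twice the respective level in absolute value.*

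*Proof.* By Theorem 1, we may use the true classes, and each has at least $cn$ dates. The rest is the argument of Basu and Michailidis (2015), applied given $S$.

Let $\widehat\Gamma$ be the second-moment matrix of the regressors in one class. Its conditional mean satisfies $\Gamma\succeq cI$. For any small constant $c'$, Proposition A.1(i) and a net give $|v^\top(\widehat\Gamma-\Gamma)v|\le c'$ for all $2s$-sparse unit vectors. By Lemma 12 of Loh and Wainwright (2012), this implies $|v^\top(\widehat\Gamma-\Gamma)v|\le27c'(\|v\|^2+\|v\|_1^2/s)$ for all $v$. Proposition A.1(i) also bounds by $\lambda/2$ all sample cross-moments of regressors and innovations, and all errors in the sample second moments of the innovations. These events hold together with probability at least $1-1/n$.

The basic inequality for the LASSO shows that the error $v$ in a row satisfies $\|v\|_1\le4\sqrt s\|v\|$ and

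$$c\|v\|^2\le v^\top\widehat\Gamma v\le3\lambda\sqrt s\|v\|.$$

Thus $\|v\|\le C\sqrt s\lambda$, $\|v\|_1\le Cs\lambda$ and $v^\top\widehat\Gamma v\le Cs\lambda^2$. Expanding the products of residuals gives the covariance bound. The claim on thresholding follows. ∎

## A3 Theoretical results: lower bounds

In this section $p=1$ and $r=0$. In Theorems 2 and 4, the chain takes the values $\pm1$ and switches with probability $1/4$.

**Theorem 2.** *There are absolute constants $\kappa,c,C$ such that the following hold within the two-regime models satisfying Assumptions 1–3.*

*(i) Let $d\ge2$, $n\ge C$ and $0<\Delta_0^2\le d$, and suppose that $\min\{\Delta_0^2,n\Delta_0^4/d^2\}\le c\log n$. For every estimator, there is a model with $\Delta\ge\Delta_0$ under which exact recovery has probability at most $1/8$.*

*(ii) Let $n\to\infty$ with $n\le c\log d$. For every sequence of estimators, there are models with $\Delta^2\ge d$ under which the probability of exact recovery tends to zero.*

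*Proof of (i).* Let $k=\lfloor d/2\rfloor$ and $Y_t=(U_t,V_t)$, with one additional noise coordinate if $d$ is odd. The $U_t$ are independent $N(0,I_k)$ vectors, and $V_t=S_tBU_{t-1}+\varepsilon_t'$ with standard Gaussian noise. Give $B$ independent $N(0,\tau^2)$ entries, where $\tau=10\Delta_0/k$.

A chi-square bound gives $\Delta=2\|B\|_F\ge\Delta_0$ with probability at least $0.9$. Since $\mathbb E\|B\|\le2\tau\sqrt k\le35$, we also have $\|B\|\le350$ with probability at least $0.9$. Any product of two AR matrices vanishes. The model is therefore admissible with prior probability at least $0.8$, and it suffices to bound the average probability of success by $0.1$.

Reveal all the $U_t$. Given $(S,U)$, the $k$ coordinate series of $V_{0:n}$ are independent centered Gaussian vectors with covariance

$$\Omega=I+\tau^2(S_tS_j\langle U_{t-1},U_{j-1}\rangle)_{t,j}\succeq I.$$

Changing the sign of $S_t$ changes the signs of the off-diagonal entries in row and column $t$. The Kullback–Leibler divergence between the two laws is $2k\{\Omega_{tt}(\Omega^{-1})_{tt}-1\}$. Since $\Omega\succeq I$, the Schur complement formula bounds the term in braces by both $\Omega_{tt}-1$ and $\sum_{j\ne t}\Omega_{tj}^2$. Averaging over $U$ bounds the divergence by

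$$\mathsf K=2\min\{\tau^2k^2,n\tau^4k^2\}\le C\min\{\Delta_0^2,n\Delta_0^4/d^2\}.$$

Now choose $T$ uniformly from $\{1,\dots,n\}$, and reveal the path $S_{0:n}$ with its $T$-th sign changed. Exact recovery identifies $T$. One sign change alters the probability of a path by a factor of at most 9. Given the revealed path, each value of $T$ thus has probability at most $81/n$. Fano's inequality bounds the probability of identifying $T$ by $(\mathsf K+\log2)/\log(n/81)$. This is at most $0.1$ for $c$ small and $n$ large.

*Proof of (ii).* We rotate the model below by a Haar orthogonal matrix, which preserves the assumptions and $\Delta$. The Gram matrix $G=(\langle Y_t,Y_u\rangle)_{0\le t,u\le n}$ is then sufficient for $S$. The coordinates form three groups.

The first group consists of $\lceil d/4\rceil$ scalar pairs as in (i), with $B=1$. It ensures that $\Delta^2\ge d$.

The second group masks the first. For each $w\in\{\pm1\}^n$ and $0\le l\le n$, draw $\theta=\theta_{w,l}$ independently and uniformly from $[-1,1]$. Include $\lfloor d^{3/4}\rfloor$ copies of the following system, where $\beta=1/4$ and $a^0=b^0$ is a single white noise coordinate:

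$$a_t^j=\beta\mathbb 1\{S_t=w_j\}a_{t-1}^{j-1}+\text{noise}\quad(1\le j\le n),\qquad b_t^j=\beta b_{t-1}^{j-1}+\text{noise}\quad(1\le j\le n-l),$$

$$g_t=\beta(\theta a_{t-1}^n+b_{t-1}^{n-l})+\text{noise},\qquad g_t'=\beta\sqrt{1-\theta^2}\,a_{t-1}^n+\text{noise}.$$

All noises are independent and standard Gaussian. Each row and column of the AR matrices has at most two nonzero entries, of size at most $1/4$, so these matrices have norm at most $1/2$. For $c$ small, this group has at most $d^{4/5}$ coordinates.

The third group consists of the remaining $d'\ge d/3$ coordinates, which are white noise.

We compute $\mathbb E(G\mid S,\theta)$. Only $g$ can receive the same noise along two routes. These routes contribute

$$\theta\beta^{2n+2-l}\mathbb 1\{S_{t-n:t-1}=w\}$$

to $\operatorname{Cov}(g_t,g_{t-l})$, and twice this amount if $l=0$. All other contributions are diagonal. Their sum does not depend on $\theta$, because of $g'$. It does not depend on $S$ or $t$, because all words $w$ are included. Hence $\mathbb E(G\mid S,\theta)=\sigma I+\Theta$, where $\sigma$ is constant and $\Theta_{t,t-l}$ is a deterministic multiple of $\theta_{S_{t-n:t-1},l}$. For $c$ small, every multiplier is at least $d^{2/3}$.

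The words $S_{t-n:t-1}$, $0\le t\le n$, are distinct with probability at least $1-(n+1)^2(3/4)^n$. Fix such a path. The entries of $\Theta$ on and below the diagonal are then independent uniform variables, with a law that does not depend on the path.

Each of the following three operations changes the law of $G$ by $o(1)$ in total variation.

1. Replace the contribution of the third group by $d'I+\sqrt{d'}\,\Xi$, using Proposition A.1(vi).
2. Delete the centered contribution of the second group. It is independent of $\Xi$ and has Frobenius norm $O_P(nd^{2/5})=o_P(\sqrt d)$.
3. Delete the centered contribution of the first group. It is independent of $\Theta$ and its entries have standard deviation $O(\sqrt d)$, so the cost is $O(n^2d^{1/2-2/3})$.

What remains is $\sigma I+\Theta+\sqrt{d'}\,\Xi$, whose law does not depend on the path. Every partition has probability at most $(3/4)^{n-1}$, so the average probability of exact recovery tends to zero. ∎

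In the model of part (i), the data depend on $B$ only through its action on $n+1$ vectors. If $n=o(d)$, almost all of $B$ is independent of the data under the prior. Thus Theorem 1 recovers regimes in classes where the AR matrices cannot be estimated with vanishing relative error.

The next construction uses a relabelling of paths known in symbolic dynamics as a marker automorphism (Boyle et al., 1990).

**Theorem 3.** *Let the $S_t$ be independent and uniform on $\{-1,0,1\}$. For every $\epsilon\in(0,1)$ there is $\kappa$ with the following property. Let $n\to\infty$ with $n\le d^{1-\epsilon}$. For every sequence of estimators, there are models satisfying Assumptions 1–2 with $\Delta^2\ge d/4$ under which, with probability at least $1/2-o(1)$, at least $n/10$ dates are misclassified under every relabelling.*

*Proof.* Define $S_t'=-S_t$ if $S_{t-1}=0$, and $S_t'=S_t$ otherwise. This map is an involution that preserves the law of $S$. The Hamming distance between $S_{1:n}$ and $S_{1:n}'$, minimized over relabellings, is $(2/9+o_P(1))n$. With probability tending to one, no labelling is within $n/10$ of both paths. It therefore suffices to find a prior under which the laws of the data given $S$ and given $S'$ are within $o(1)$ in total variation, uniformly in $S$.

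*Construction.* Fix an integer $k>2/\epsilon$. Let $\mathcal L$ be the Laplacian of the path on $k-1$ vertices. A block consists of $U_t\in\mathbb R^{k-1}$ and $V_t\in\mathbb R$. Given $S$, the $U_t$ are independent centered Gaussian vectors, and

$$\operatorname{Cov}(U_t)=\begin{cases}\mathcal L+e_1e_1^\top,&S_t=0,\\\mathcal L+e_{k-1}e_{k-1}^\top,&S_t\ne0,\end{cases}\qquad V_t=S_t\mathbf 1^\top U_{t-1}+\varepsilon_t',$$

with standard Gaussian $\varepsilon_t'$. Since $\mathcal L\mathbf 1=0$, we have $\operatorname{Var}(V_t)=1+S_t^2$ and

$$\operatorname{Cov}(U_{t-1},V_t)=S_t\big(e_1\mathbb 1\{S_{t-1}=0\}+e_{k-1}\mathbb 1\{S_{t-1}\ne0\}\big).$$

Take $\lfloor d/(2k)\rfloor$ blocks with independent noises. Fill the remaining coordinates with white noise whose variance is a large constant, and apply a Haar rotation. Products of two AR matrices vanish. Each block contributes $k+1$ or $4(k-1)$ to $\Delta_{ij}^2$. Hence Assumptions 1–2 hold, and $\Delta^2\ge d/4$ for large $d$.

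Rescale so that the white noise is standard. The $(n+1)\times k$ data matrix $\xi$ of one block then has covariance $I+E$ under $S$ and $I+E'$ under $S'$, where $\|E\|,\|E'\|\le1-c$ by Lemma A.2(a).

*Matching moments.* Distinct coordinates of a block are correlated only along the edges of the $k$-cycle $V,U^1,\dots,U^{k-1},V$. Passing from $S$ to $S'$ changes the signs of the covariances on the edge $\{V,U^1\}$ and nothing else.

Expand a moment of order $j<k$ of the entries of $\xi\xi^\top$ by Wick's formula. Each term is a product of $j$ covariances in which every coordinate appears an even number of times. The edges used an odd number of times thus form a subgraph of the cycle with even degrees. This subgraph is empty or the whole cycle, and the latter would require $j\ge k$. All these moments therefore agree under $S$ and $S'$.

Let $\phi(\xi)$ be the average of $(\ell_E-\ell_{E'})(\xi O)$ over orthogonal $k\times k$ matrices $O$. By the first fundamental theorem of invariant theory, an orthogonally invariant polynomial of degree less than $2k$ in $\xi$ is a polynomial of degree less than $k$ in $\xi\xi^\top$. Hence $\phi_j=0$ for $j<2k$.

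Averaging over $O$ contracts each Hermite component, so (4) gives $\sum_j\zeta^j\|\phi_j\|^2\le4e^{Cn\zeta^2}$. For $\zeta\le n^{-1/2}$, compare this sum term by term with its value at $n^{-1/2}$. We obtain

$$\sum_j\zeta^j\|\phi_j\|^2\le C(n\zeta^2)^ke^{Cn\zeta^2},\qquad0\le\zeta\le1.\tag{15}$$

*Replacing one block.* Rotate one block together with all the white noise coordinates, of which there are at least $d/2$, by a Haar matrix. Relative to the standard Gaussian law, the densities under $S$ and $S'$ differ at a data matrix $\mathsf Y$ by $\mathbb E_O\phi(\mathsf YO)$, where $O$ is now a uniform orthonormal $k$-frame.

Let $O'$ be an independent copy of $O$, and put $\zeta=\|O^\top O'\|$. Each of the $k^2$ entries of $O^\top O'$ is distributed as a coordinate of a uniform unit vector, so $\mathbb Ee^{cd\zeta^2}\le C$. By Proposition A.1(vii) and (15), the squared $L^2$ norm of the difference of densities is at most

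$$C\,\mathbb E\big[(n\zeta^2)^ke^{Cn\zeta^2}\big]\le C(n/d)^k.$$

The total variation distance is thus at most $C(n/d)^{k/2}$.

This preliminary rotation is absorbed by the final Haar rotation of all coordinates. We may therefore change the blocks from $S$ to $S'$ one at a time. The total cost is at most $Cd(n/d)^{k/2}\le Cd^{1-\epsilon k/2}\to0$. ∎

Finally, we consider sparse models. Let $d=2k$, and let $\mathbb P_0$ be the law of standard white noise. Under $\mathbb P_1$, let $Y_t=(U_t,V_t)$, where $U_t\in\mathbb R^k$ is standard white noise and

$$V_t=aS_tBU_{t-1}+\sqrt{1-a^2}\,\varepsilon_t'.$$

Here $0<a\le1/2$, $\varepsilon_t'$ is standard Gaussian noise, and $B$ is a uniform signed permutation matrix. Every equation has at most one nonzero AR coefficient, and $\Delta^2=2a^2d$.

**Theorem 4.** *If $Dn\Delta^4/d^2\to0$, then $|\mathbb E_1F-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$, uniformly over polynomials $F$ of degree at most $D$ in the data.*

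*Proof.* Let $\ell=d\mathbb P_1/d\mathbb P_0$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{1\le j\le D}\|\ell_j\|^2\to0$.

Let $\sigma_t$ be the product of two independent copies of $S_t$. By (4), the odd components of $\ell$ vanish, and $\|\ell_{2j}\|^2$ equals $a^{2j}$ times the coefficient of $z^j$ in

$$\mathbb E\prod_{t=1}^n\det(I-z\sigma_tB)^{-1}.$$

Condition on $\sigma$. A cycle of $B$ with length $l$ and sign $e$ contributes the factor $1-e(z\sigma_t)^l$ to the determinant. The signs of the cycles are independent and uniform. If $B$ has $c_l$ cycles of length $l$, the conditional expectation is therefore $\mathbb E\prod_l(1+g_l)^{c_l}$, where

$$g_l=\frac12\sum_{e=\pm1}\prod_{t=1}^n\{1-e(z\sigma_t)^l\}^{-1}-1.$$

Counting choices of disjoint cycles gives $\mathbb E\prod_l\binom{c_l}{m_l}\le\prod_l(l^{m_l}m_l!)^{-1}$. The conditional expectation thus has modulus at most $\exp(\sum_l|g_l|/l)$.

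On the circle $|z|^{-1}=2(|\sum_t\sigma_t|+\sqrt n)$, expanding the logarithm gives $|g_l|\le C2^{-l}$. By Cauchy's estimate, the coefficient of $z^j$ is at most $C2^j(|\sum_t\sigma_t|+\sqrt n)^j$.

The process $\sigma$ is a symmetric two-state Markov chain. By Proposition A.1(v), the expectation of this bound is at most $(C\sqrt{nj})^j$. Hence

$$\sum_{1\le j\le D}\|\ell_j\|^2\le\sum_{j\ge1}\big(Ca^2\sqrt{nD}\big)^j\to0.\qquad∎$$
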